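\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Transform-Based Blind Compressed Sensing:\\ Convergence of the Whole Image Sequence\\ and Its Worst-Case Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The blind compressed sensing algorithms of Ravishankar and Bresler reconstruct an image and learn a sparsifying transform for its patches by exact block coordinate descent. Their guarantee describes the accumulation points of the iterates. It does not show that the images converge, and it gives no rate. We prove that the images produced by the unmodified algorithms converge for every sensing matrix, initialization and tie-breaking rule. For $p$ pixels and patches of $n$ pixels, the distance to the limit after $t$ iterations is $O(t^{-1/\Delta})$, where $\Delta=(4n(4p+1))^{4n^2+4}$ is polynomial in the image size. We also construct noiseless, sparse, undersampled instances on which the algorithms are comparably slow. Together, these results show that the worst-case convergence exponent is $p^{-\Theta(n^2)}$ for $n\geq4$ and $p\geq n^6$. With the log-determinant regularizer, the transforms converge as well, up to the non-uniqueness of the limiting transform update. Finally, we show by example that one local optimality assertion in the earlier guarantee is false.
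\end{abstract}

\section{Introduction}\label{sec1}

Image models that are learnt from the measurements themselves are widely used in computational imaging. The resulting optimization problems are nonconvex and are usually solved by updating one group of variables at a time. In this work, we ask whether the reconstructed images converge under such a scheme, and how fast. We first review the setting and the available convergence theory, and then state our contributions.

\subsection{Blind Compressed Sensing}

Blind compressed sensing (BCS) recovers an image from undersampled measurements when the model in which it is sparse is unknown \cite{GE}. Ravishankar and Bresler \cite{RB} proposed BCS formulations with an unknown square transform that sparsifies the image patches. They gave three algorithms with exact block updates and applied their approach to magnetic resonance imaging. Their main theorem shows that the iterates are bounded, that their accumulation points are critical points and blockwise global minimizers with a common objective value, and that the images satisfy $\|x^t-x^{t-1}\|_2\to0$. As they point out, this does not imply that $\{x^t\}$ converges. The guarantees for later extensions \cite{RBunion,FRIST,SPULTRA} are also stated for accumulation points.

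\subsection{Convergence of Block Coordinate Descent}

Convergence of a whole sequence is usually proved with the Kurdyka--\L ojasiewicz inequality \cite{AB,ABRS,XY,Ochs}. For block methods, the standard results need proximal terms or strong convexity in every block. Neither is present in \cite{RB}, where two of the three updates can be non-unique and discontinuous.

For the related problem of learning from fixed data, Bao, Ji and Shen \cite{BJS} proved subsequential convergence of the exact iteration, and whole-sequence convergence after adding proximal terms. Makhov et al.\ \cite{COMPOT} treat the exact iteration under assumptions that exclude support switching and non-unique Procrustes updates. Ravishankar, Ma and Needell \cite{RMN} proved local linear convergence near an underlying sparse model. We know of no earlier unconditional convergence theorem or rate for the images generated by the algorithms of \cite{RB}.

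\subsection{\L ojasiewicz Exponents}

An explicit rate requires an explicit exponent in the \L ojasiewicz inequality. For a polynomial of degree $d$ in $\ell$ variables, D'Acunto and Kurdyka \cite{DK} obtained the exponent $1-1/(d(3d-3)^{\ell-1})$. An exponential dependence on dimension is unavoidable in general \cite{Kollar,BM}. Applied to BCS, bounds of this kind would give a convergence exponent that is exponentially small in the number of pixels. Better exponents have recently been found for matrix factorization models \cite{JO,ERA}, whose objectives differ from ours.

\subsection{Contributions}

We prove that the whole image sequence converges and has finite length, with no change to the algorithms and no non-degeneracy assumption (Theorem \ref{thm1}). The convergence exponent is explicit and is only polynomially small in the image size. We then describe the limiting behavior of the transforms and sparse codes (Theorem \ref{thm2}). We also prove a lower bound along actual runs of the algorithms (Theorem \ref{thm3}). The two bounds determine the logarithm of the worst-case exponent up to an absolute constant factor.

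Several ingredients come from earlier work. The passage from a gradient inequality to a rate follows Attouch and Bolte \cite{AB}. Bounding a \L ojasiewicz exponent through the degree of an auxiliary curve is the strategy of \cite{DK}. The fact that a few quadratic conditions lead to Lagrange systems of low complexity underlies \cite{Barvinok,GP,NR}. Our slow instances adapt the classical example $u_2=u_1^k,\ u_3=u_2^k,\dots$ (see \cite{Kollar,BM}). What we add is a gradient inequality that exploits the quadratic dependence on the image, a reduction to it that tolerates arbitrary ties, and a realization of the classical example by image patches, with an analysis of the resulting iterates.

\subsection{Organization}

Sections \ref{sec2} and \ref{sec3} describe the formulations and algorithms. Section \ref{sec4} states the convergence results, whose proofs are in the Appendix. Section \ref{sec5} gives the example on local optimality, and Section \ref{sec6} concludes.

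\section{Problem Formulations}\label{sec2}

Let $A\in\CC^{m\times p}$ be a sensing matrix and $y\in\CC^m$ the measurements. For $1\leq j\leq N$, the matrix $P_j$ extracts a patch of $n\geq2$ pixels from an image $x\in\CC^p$. As in \cite{RB}, every pixel belongs to at least one patch. We write $X=[P_1x,\dots,P_Nx]$, and likewise $X^t$ for the patch matrix of $x^t$. For a transform $W\in\CC^{n\times n}$ and sparse codes $B\in\CC^{n\times N}$, let
\begin{equation}\label{fdef}
f(W,B,x)=\nu\|Ax-y\|_2^2+\|WX-B\|_F^2+\lambda Q(W),
\end{equation}
where $Q(W)=\frac12\|W\|_F^2-\log|\det W|$. The three problems of \cite{RB} are
\begin{align*}
(\mathrm{P1})\quad&\min\ f &&\text{s.t. } \|B\|_0\leq s,\ \|x\|_2\leq C,\\
(\mathrm{P2})\quad&\min\ f &&\text{s.t. } \|B\|_0\leq s,\ \|x\|_2\leq C,\ W^HW=I,\\
(\mathrm{P3})\quad&\min\ f+\eta^2\|B\|_0 &&\text{s.t. } \|x\|_2\leq C.
\end{align*}
Here $\nu,\lambda,\eta,C>0$, $1\leq s<nN$, and $\|B\|_0$ counts nonzero entries. In (P2), the term $\lambda Q(W)$ is omitted from $f$. We let $g$ denote the objective of the problem under discussion, set to $+\infty$ at infeasible points and at singular $W$.

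If $W$ has singular values $\sigma_i$, then $\log\sigma_i\leq\sigma_i-1$ gives
\begin{equation}\label{Qlow}
Q(W)-\frac n2\geq\frac12\sum_{i=1}^n(\sigma_i-1)^2 .
\end{equation}

By the \emph{standard patch set} we mean all $N=p$ patches of size $\sqrt n\times\sqrt n$ in a $\sqrt p\times\sqrt p$ image, with wrap around at the boundary. This is the choice in the experiments of \cite{RB}. Our upper bounds hold for any patch set, and our examples use the standard one.

\section{Algorithm and Properties}\label{sec3}

\subsection{Algorithm}

Algorithms A1, A2 and A3 of \cite{RB} address (P1), (P2) and (P3), respectively. Fix an integer $\hat M\geq1$ and a starting point $(W^0,B^0,x^0)$ at which $g$ is finite. Iteration $t\geq1$ sets $\tilde B^0=B^{t-1}$ and performs, for $l=1,\dots,\hat M$, a transform update and a sparse coding step:
\[
\tilde W^l\in\arg\min_W g(W,\tilde B^{l-1},x^{t-1}),\qquad
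\tilde B^l\in\arg\min_B g(\tilde W^l,B,x^{t-1}).
\]
It then sets $(W^t,B^t)=(\tilde W^{\hat M},\tilde B^{\hat M})$ and updates the image by $x^t=\arg\min_x g(W^t,B^t,x)$.

We allow any choice among multiple minimizers, and call the resulting sequence a \emph{run}. Sparse coding thresholds the matrix $Z=\tilde W^lX^{t-1}$. It keeps $s$ entries of largest magnitude in A1 and A2. In A3 it keeps the entries of magnitude above $\eta$, and any subset of those of magnitude $\eta$. In all cases, the code agrees with $Z$ on its support.

\subsection{Properties of the Transform Update Step}

Write $\langle Y,Y'\rangle=\mathrm{Re}\tr(YY'^H)$. In A1 and A3, the transform update minimizes
\[
\phi_{X,M}(W)=\|WX\|_F^2-2\langle W,M\rangle+\lambda Q(W),\qquad M=BX^H .
\]
Let $XX^H+\frac\lambda2I=LL^H$, and let $L^{-1}M^H=V\Sigma R^H$ be a full singular value decomposition. It is shown in \cite[Proposition 1]{RBl0} and the discussion following it that
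\begin{equation}\label{closed}
\hat W=\tfrac12R\big(\Sigma+(\Sigma^2+2\lambda I)^{1/2}\big)V^HL^{-1}
\end{equation}
is a global minimizer. It satisfies $M\hat W^H=\frac12R\Sigma(\Sigma+(\Sigma^2+2\lambda I)^{1/2})R^H\succeq0$. The next proposition describes the growth of $\phi_{X,M}$ away from its minimizers, also for singular $M$.

\begin{proposition}\label{gap}
Let $\hat W$ be a stationary point of $\phi=\phi_{X,M}$ such that $H=M\hat W^H\succeq0$. For invertible $W$ and $T=W\hat W^{-1}$,
\begin{equation}\label{gapid}
\phi(W)-\phi(\hat W)=\|(T-I)H^{1/2}\|_F^2+\lambda\big(Q(T)-n/2\big).
\end{equation}
The set of minimizers of $\phi$ is $\mathcal W=\{U\hat W: U^HU=I,\ UM=M\}$. Moreover, there is $c=c(X,M)$ such that $\dist(W,\mathcal W)^2\leq c\,(\phi(W)-\phi(\hat W))$ for all $W$.
\end{proposition}

\begin{proof}
Stationarity means $\hat W(XX^H+\frac\lambda2I)\hat W^H=H+\frac\lambda2I$. Hence
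\[
\phi(W)=\tr(THT^H)-2\,\mathrm{Re}\tr(TH)+\lambda Q(T)-\lambda\log|\det\hat W| .
\]
Subtracting the value at $T=I$ gives \eqref{gapid}. By \eqref{Qlow}, the right side of \eqref{gapid} is nonnegative, and it vanishes exactly when $T$ is unitary and $TH=H$. The last condition is equivalent to $TM=M$.

Let $\gamma^2$ be the value of \eqref{gapid}, let $U$ be the unitary polar factor of $T$, and let $\Pi$ be the orthogonal projector onto the range of $H$. Then $T-U$ and $(T-I)\Pi$ are $O(\gamma)$, and hence so is $(U-I)\Pi$. Unitarity gives $\|\Pi(U-I)\|_F=\|(U-I)\Pi\|_F$. Thus $U$ is within $O(\gamma)$ of the block diagonal matrix $\Pi+(I-\Pi)U(I-\Pi)$, whose singular values are therefore $1+O(\gamma)$. Replacing its second block by a unitary polar factor gives a unitary $U'$ with $U'M=M$ and $\|T-U'\|_F=O(\gamma)$.
\end{proof}

\section{Convergence Results}\label{sec4}

\subsection{Preliminaries}

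Besides Sard's theorem, we use the following classical facts.
\begin{itemize}
\item[(F1)] If $\bar z$ is a critical point of a real analytic function $F$, then $F=F(\bar z)$ at all critical points near $\bar z$. This follows from \L ojasiewicz's gradient inequality \cite{Loj}.
\item[(F2)] Projections of semialgebraic sets are semialgebraic. A semialgebraic set is finite if it is discrete, or if it is a null subset of $\RR$. If a bounded semialgebraic subset of $\RR^\ell\times(0,1)$ has finite slices over all small $r\in(0,1)$, then for small $r$ it consists of finitely many branches $(\gamma(\tau),\tau^q)$, $\tau>0$. Here $q$ is a positive integer and $\gamma$ is a convergent real power series. See \cite{BCR}; the last statement combines cell decomposition with Puiseux's theorem.
\item[(F3)] Consider $k_1+k_2$ polynomial equations on $\CC^{k_1}\times\CC^{k_2}$, the $i$th having degrees at most $\alpha_i$ and $\beta_i$ in the two groups of variables. The number of isolated solutions is at most the coefficient of $Y_1^{k_1}Y_2^{k_2}$ in $\prod_i(\alpha_iY_1+\beta_iY_2)$ \cite[Chapter 8]{SW}.
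\end{itemize}

\subsection{Notations}

Gradients are taken with respect to real and imaginary parts. The operator $\Pi_S$ keeps the entries of a matrix that lie in an index set $S$ and sets the others to zero. For a run, the values $g^t=g(W^t,B^t,x^t)$ are nonnegative and nonincreasing. We put
\[
g^*=\lim_{t\to\infty}g^t,\qquad \eps_t=g^t-g^*,\qquad \delta_t=g^{t-1}-g^t .
\]
We write $a\lesssim b$ if $a\leq cb$ for a constant $c$ that does not depend on the iteration or on the variable point, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\subsection{Main Results}

Throughout, let
\begin{equation}\label{Delta}
\Delta=\big(4n(4p+1)\big)^{4n^2+4}.
\end{equation}

\begin{theorem}\label{thm1}
For every run of Algorithm A1, A2 or A3, the sequence $\{x^t\}$ converges to an image $x^*$. There is a constant $c$, depending on the run, such that for all $t\geq1$,
\[
\|x^t-x^*\|_2\leq\sum_{i>t}\|x^i-x^{i-1}\|_2\leq c\,t^{-1/\Delta},
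\qquad g^t-g^*\leq c\,t^{-1-2/\Delta}.
\]
\end{theorem}

Thus all the critical points at which a run accumulates share one image. The exponent does not depend on $A$, $y$, $s$, the weights, or the number of patches. The constraint $\|x\|_2\leq C$ may be active, and the support of $B^t$ may change infinitely often.

The transforms need not converge. As observed in \cite{RB}, when $y$, $x^0$ and $B^0$ vanish, they can be any sequence of unitary matrices. The next theorem shows that, in A1 and A3, non-uniqueness of the limiting update is the only obstruction. Define the \emph{margin} of $Z$ in A1 and A2 as the gap between its $s$th and $(s+1)$st largest entry magnitudes, and in A3 as $\min_{i,j}\big||Z_{ij}|-\eta\big|$.

\begin{theorem}\label{thm2}
For every run of A1 or A3, the following hold.
\begin{enumerate}[(a)]
\item There is a matrix $M^*$ with $\|B^t(X^t)^H-M^*\|_F=O(t^{-1/\Delta})$.
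\item The minimizers of $\phi_{X^*,M^*}$ form a set $\mathcal W^*=\{UW^*:U^HU=I,\ UM^*=M^*\}$, and $\dist(W^t,\mathcal W^*)=O(t^{-1/\Delta})$. In particular, $(W^t)^HW^t$ always converges, and $W^t$ converges if $M^*$ is nonsingular.
\item If the margins of the thresholded matrices are eventually bounded away from zero, then $\supp B^t$ is eventually constant, and $B^t$ converges at the rate $O(t^{-1/\Delta})$. This part also holds for A2.
\end{enumerate}
\end{theorem}

The exponent $1/\Delta$ is small. The following theorem shows that an exponent of this form cannot be avoided, even for exact data and for runs that converge to the true image.

\begin{theorem}\label{thm3}
Consider the standard patch set with $n\geq4$. Let $E=n(n-1)/2$, and let $k\geq2$ be an integer with
\begin{equation}\label{fit}
n+Ek\leq\big\lfloor\sqrt p/(\sqrt n+2)\big\rfloor^2 .
\end{equation}
Put $\Delta'=2k^E-2$. There are an image $x^\circ$, a unitary $W^\circ$, and a matrix $A$ with $m<p$ orthonormal rows such that, with $y=Ax^\circ$ and $s=\|W^\circ X^\circ\|_0$, the following hold.
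\begin{enumerate}[(a)]
\item The sampling ratio $m/p$ and the sparsity ratio $s/(nN)$ are at most $4n^3k/p$.
\item Fix any $\nu$, $\lambda$, $\hat M$ and $C>\|x^\circ\|_2$. For all $(W^0,x^0)$ in a nonempty open set, with $B^0$ obtained by thresholding $W^0X^0$, every run of A1 satisfies $x^t\to x^\circ$ and $g^*=\min g$. Moreover, for some $c>0$ and all large $t$,
\[
\|x^t-x^\circ\|_2\geq c\,t^{-1/\Delta'},\qquad g^t-g^*\geq c\,t^{-1-2/\Delta'} .
\]
\end{enumerate}
Part (b) also holds for A2, with $W^0$ ranging over unitary matrices. Apart from the assertion $g^*=\min g$, it holds for A3 whenever $\eta$ is less than every nonzero entry magnitude of $W^\circ X^\circ$.
\end{theorem}

For any one of the three algorithms, let $\alpha(n,p)$ be the supremum of the numbers $\alpha$ such that $\|x^t-x^*\|_2=O(t^{-\alpha})$ for all data, parameters and runs with the standard patch set.

\begin{corollary}\label{cor}
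For $n\geq4$ and $p\geq n^6$,
\[
p^{-8(n^2+1)}\leq\frac1\Delta\leq\alpha(n,p)\leq\Big\lfloor\frac p{8n^3}\Big\rfloor^{-n(n-1)/2}\leq p^{-n(n-1)/12}.
\]
Hence $\log(1/\alpha(n,p))=\Theta(n^2\log p)$, with absolute constants.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem \ref{thm1} and $4n(4p+1)\leq p^2$. For the upper bounds, take $k=\lfloor p/(8n^3)\rfloor\geq\sqrt p/16\geq p^{1/6}$. Then $n+Ek\leq n^2k/2\leq p/(16n)$, which implies \eqref{fit} because $\sqrt n+2\leq2\sqrt n$. Now use Theorem \ref{thm3} and $\Delta'\geq k^E$.
\end{proof}

\section{An Example Concerning Local Optimality}\label{sec5}

The main theorem of \cite{RB} also asserts that each accumulation point of A1 is a local minimizer in the pair $(W,B)$ for fixed $x$. This assertion fails. Our proofs do not use it, and the proofs of criticality and blockwise optimality in \cite{RB} do not depend on it.

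\begin{proposition}
There is an instance of (P1) with the standard patch set, and a fixed point of A1 at which all three updates are unique, that is not a local minimizer in $(W,B)$.
\end{proposition}

\begin{proof}
Take $n=4$, $\lambda=9$ and $v=(0,1,1,1)^T/\sqrt3$. Let $W=(I-\frac12vv^T)\Phi$, with $\Phi$ unitary and chosen so that $W$ has no zero entry. In a large enough image, select five patches that do not touch each other. Fill them so that the corresponding columns of $Z=WX$ are
\[
\big(1,\tfrac34,\tfrac34,\tfrac34\big)^T,\quad \big(1,-\tfrac34,-\tfrac34,-\tfrac34\big)^T,\quad e_2,\quad e_3,\quad e_4 .
\]
Every other patch contains a pixel outside these five. By taking those pixels generic and large, we make all entries in the other columns exceed $1$ in magnitude. Let $s=nN-15$. The unique sparse code is $B=\Pi_SZ$, where $S$ omits the fifteen entries of magnitude at most $3/4$.

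We have $(Z-B)Z^H=\frac{27}8vv^T$ and $WW^H-I=-\frac34vv^T$. Therefore
\[
(\nabla_Wf)W^H=2(Z-B)Z^H+\lambda(WW^H-I)=0 .
\]
Also $BZ^H\succeq\mathrm{diag}(2,1,1,1)$, so $W$ is the unique transform update by Proposition \ref{gap}. Take $A=I$, $C>\|x\|_2$, and $y=x+\nu^{-1}\sum_jP_j^TW^H(WP_jx-b_j)$, where the $b_j$ are the columns of $B$. Then $x$ is the unique image update, and $(W,B,x)$ is a fixed point.

Let $U_\theta$ rotate the plane spanned by $e_1$ and $v$ through the angle $\theta$. Replace $(W,B)$ by $(U_\theta W,\Pi_S(U_\theta Z))$. This preserves $Q$ and the column norms of $Z$, and only the five selected columns have a residual. Their retained energy changes from $5$ to
\[
2\cos^2\theta+\tfrac{27}8\sin^2\theta+\tfrac13(2+\cos\theta)^2=5+\tfrac38\theta^2+O(\theta^4).
\]
Hence $g$ strictly decreases for all small $\theta\neq0$.
\end{proof}

\section{Conclusions}\label{sec6}

The transform-based BCS algorithms of \cite{RB} always produce a convergent image sequence, and their worst-case convergence exponent is $p^{-\Theta(n^2)}$. The constant in this exponent remains open: for fixed $n$, our bounds on $1/\alpha(n,p)$ have orders $p^{n(n-1)/2}$ and $p^{4n^2+4}$. The slow instances use a designed sensing matrix, so they do not rule out better rates for Fourier sampling or for typical data. We also leave open the convergence of the sparse codes under a fixed tie-breaking rule when the margins are not bounded away from zero.

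\appendix
\section{Convergence Proofs}

\subsection{Proof of Theorem \ref{thm1}}

The proof has four parts.
\begin{enumerate}[(i)]
\item The decrease of $g$ controls the image step and the gradient in $W$.
\item Each iterate is nearly critical for one of finitely many smooth functions that are quadratic in the image.
\item Such functions satisfy a gradient inequality with an explicit exponent.
\item This inequality gives the rates.
\end{enumerate}
No bound on the movement of $W^t$ or $B^t$ is needed. For A2, let $\nabla^{\mathrm{tan}}_W$ denote the orthogonal projection of $\nabla_W$ onto the tangent space of the unitary group. For A1 and A3, let $\nabla^{\mathrm{tan}}_W=\nabla_W$. In the next two lemmas, the constants depend only on the problem data and on an upper bound $\bar g$ for $g^0$.

\begin{lemma}\label{descent}
The set $\{g\leq\bar g\}$ is compact, and the singular values of $W$ are bounded away from zero on it. We have $\|x^t-x^{t-1}\|_2^2\lesssim\delta_t$. If a transform update applied at a point $(W,B,x)$ of this set lowers $g$ by $\delta$, then $\|\nabla^{\mathrm{tan}}_Wf(W,B,x)\|_F^2\lesssim\delta$.
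\end{lemma}

\begin{proof}
On this set, either $W$ is unitary or $\sum_i(\sigma_i^2/2-\log\sigma_i)\leq\bar g/\lambda$. So the singular values lie in a compact subinterval of $(0,\infty)$. Also $\|x\|_2\leq C$ and $\|B\|_F\leq\|WX\|_F+\sqrt{\bar g}$. The set is closed since $g$ is lower semicontinuous.

Let $h=x^{t-1}-x^t$. Optimality of $x^t$ on the ball gives $\langle\nabla_xf(W^t,B^t,x^t),h\rangle\geq0$. Since $f$ is quadratic in $x$ and the patches cover the image,
\[
\delta_t\geq f(W^t,B^t,x^{t-1})-f(W^t,B^t,x^t)\geq\sum_j\|W^tP_jh\|_2^2\geq\sigma_{\min}(W^t)^2\|h\|_2^2 .
\]

The first two derivatives of $f$ are bounded on a neighborhood of $\{g\leq\bar g\}$. Hence a step in the direction $-\nabla^{\mathrm{tan}}_Wf$, with a fixed small step size, lowers $f$ by at least a constant times $\|\nabla^{\mathrm{tan}}_Wf\|_F^2$. For A2, this step is taken along a geodesic. The exact update lowers $f$ at least as much.
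\end{proof}

For an index set $S$, define $f_S(W,x)=f(W,\Pi_S(WX),x)$, with $\eta^2|S|$ added in the case of A3. With a new real variable $\omega$, let
\[
F_S(W,\omega,x)=f_S(W,x)+\omega^2(\|x\|_2^2-C^2).
\]
For A2, we regard $f_S$ as a polynomial on all matrices $W$, and add to $F_S$ the term
\[
-\tfrac12\langle W^H\nabla_Wf_S,\ W^HW-I\rangle .
\]
At unitary $W$, this term and its derivatives in $x$ vanish, and
\[
\nabla_WF_S=\tfrac12\big(\nabla_Wf_S-W(\nabla_Wf_S)^HW\big)=\nabla^{\mathrm{tan}}_Wf_S .
\]

\begin{lemma}\label{near}
Let $S_t=\supp B^t$. There is a bounded sequence $\{\omega_t\}$, with $\omega_t=0$ whenever $\|x^t\|_2<C$, such that $z^t=(W^t,\omega_t,x^t)$ satisfies, for $t\geq1$,
\[
0\leq g^t-F_{S_t}(z^t)\lesssim\delta_t,\qquad \|\nabla F_{S_t}(z^t)\|^2\lesssim\delta_t+\delta_{t+1}.
\]
\end{lemma}

\begin{proof}
The image update has a Lagrange multiplier $\omega_t^2\geq0$ with
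\begin{equation}\label{kkt}
\nabla_xf(W^t,B^t,x^t)+2\omega_t^2x^t=0,\qquad \omega_t(\|x^t\|_2^2-C^2)=0 .
\end{equation}
It is bounded, because $\nabla_xf$ is bounded and $\|x^t\|_2=C$ when $\omega_t\neq0$.

We have $B^t=\Pi_{S_t}(W^tX^{t-1})$. By Lemma \ref{descent}, the matrix $R^t=\Pi_{S_t}(W^tX^t)-B^t$ thus satisfies $\|R^t\|_F^2\lesssim\delta_t$. Splitting $W^tX^t-B^t$ into its entries on and off $S_t$ gives $g^t=F_{S_t}(z^t)+\|R^t\|_F^2$, which is the first claim.

The gradients of $f_{S_t}$ in $W$ and $x$ equal the corresponding partial gradients of $f$ at $(W^t,B^t+R^t,x^t)$. They differ from those at $(W^t,B^t,x^t)$ by $O(\|R^t\|_F)$. So \eqref{kkt} gives $\|\nabla_xF_{S_t}(z^t)\|^2\lesssim\delta_t$ and $\partial_\omega F_{S_t}(z^t)=0$. Finally, iteration $t+1$ begins with a transform update, so $\|\nabla^{\mathrm{tan}}_Wf(W^t,B^t,x^t)\|_F^2\lesssim\delta_{t+1}$.
\end{proof}

The following lemma is the reason that $\Delta$ is polynomial in $p$.

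\begin{lemma}\label{loj}
Let $d\geq2$ and $\kappa\in\RR$. Let $\mathcal P(w,\xi)$ be a real polynomial of degree at most $d$ in $w\in\RR^\ell$ and at most $2$ in $\xi\in\RR^{\ell'}$. Let $D(w)$ be a real polynomial of degree at most $d$. Define $F=\mathcal P-\kappa\log D$ on $\{D>0\}$, and put $\Delta_0=(2d(2\ell'+1))^{2\ell+2}$. Then every critical point $\bar z$ of $F$ has a neighborhood on which
\[
F(z)-F(\bar z)\lesssim\|\nabla F(z)\|^{(\Delta_0+2)/(\Delta_0+1)} .
\]
\end{lemma}

\begin{proof}
We may assume $\bar z=0$ and $F(0)=0$. By (F1), choose $R\in(0,1]$ so that on the closed ball $\|z\|\leq R$ we have $D>0$, and $F$ vanishes at every critical point. Define the polynomials
\[
G=D\,\nabla_wF,\qquad \sigma=\|G\|^2+\|\nabla_\xi\mathcal P\|^2,\qquad \beta=R^2-\|z\|^2 .
\]
On the ball, $\sigma\asymp\|\nabla F\|^2$. For $0<r<1$ and a vector $v$, consider on the open ball the function
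\[
\Phi_r(z)=F(z)-\sigma(z)/r+r^2\big(\log\beta(z)+\langle v,z\rangle\big).
\]

\emph{Step 1: choice of $v$.} The critical points of $\Phi_r$ are the solutions of $\Psi(z,r)=-v$, where
\[
\Psi=r^{-2}\nabla(F-\sigma/r)+\nabla\beta/\beta
\]
is a rational map. The pairs $(v,r)$ for which $-v$ is a critical value of $\Psi(\cdot,r)$ form a semialgebraic set. By Sard's theorem, its slice for each fixed $r$ is null. By Fubini's theorem, we can fix $v$ for which the set of such $r$ is null, and hence finite.

For all small $r$, the critical points of $\Phi_r$ are then nondegenerate, and so finite in number. By (F2), they form finitely many branches $z=\gamma(\tau)$, $r=\tau^q$. On each branch we take $q$ minimal.

\emph{Step 2: $q\leq\Delta_0$.} Introduce new unknowns $u\in\CC^\ell$ and $\theta,b\in\CC$. The critical point equations become the polynomial system
\begin{equation}\label{system}
\begin{gathered}
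r(\nabla\mathcal P-\kappa\theta\nabla D)-2\sum_{i=1}^\ell u_i\nabla G_i-\nabla\|\nabla_\xi\mathcal P\|^2+r^3(b\nabla\beta+v)=0,\\
u=G,\qquad \theta D=1,\qquad b\beta=1 .
\end{gathered}
\end{equation}
Here $\nabla=\nabla_z$, and squared norms are read as sums of squares. Group the unknowns as $\xi\in\CC^{\ell'}$ and $(w,u,\theta,b)\in\CC^{\ell''}$, where $\ell''=2\ell+2$. The $\ell'$ equations that come from differentiation in $\xi$ have degree at most one in $\xi$. The other $\ell''$ equations have degree at most two in $\xi$. All equations have degree at most $2d$ in the second group. By (F3), for each $r$ the number of isolated solutions is at most the coefficient of $Y_1^{\ell'}Y_2^{\ell''}$ in $(Y_1+2dY_2)^{\ell'}(2Y_1+2dY_2)^{\ell''}$. This coefficient is
\[
(2d)^{\ell''}\sum_j\binom{\ell'}j\binom{\ell''}j2^j\leq(2d)^{\ell''}(1+2\ell')^{\ell''}=\Delta_0 .
\]

Along a branch, $u$, $\theta$ and $b$ are meromorphic functions of $\tau$. By the identity theorem, \eqref{system} holds with $r=\tau^q$ for all small complex $\tau\neq0$. The Jacobian of the last three groups of equations in $(u,\theta,b)$ is invertible, and its Schur complement in the full Jacobian is $r\nabla^2\Phi_r$. So the full Jacobian determinant is nonzero for small $\tau>0$. Being meromorphic, it is nonzero for all small complex $\tau\neq0$.

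Therefore each $\gamma(\varsigma\tau)$ with $\varsigma^q=1$ gives an isolated solution for the same $r$. These $q$ solutions are distinct for small $\tau$. Otherwise $\gamma(\varsigma\tau)\equiv\gamma(\tau)$ for some $\varsigma$ of order $q'>1$ dividing $q$. Then $\gamma$ would be a series in $\tau^{q'}$, contradicting the minimality of $q$. Hence $q\leq\Delta_0$.

\emph{Step 3: the maximum of $\Phi_r$.} Because of the term $\log\beta$, the maximum is attained at a critical point in the open ball. Consider a branch that contains maximizers for arbitrarily small $r$. At these maximizers, $\Phi_r\geq\Phi_r(0)=2r^2\log R$, which forces $\sigma=O(r)$. So $\gamma(0)$ is a critical point of $F$ in the closed ball, and $F(\gamma(0))=0$.

If $\nabla F\circ\gamma\equiv0$, then $F$ and $\sigma$ vanish on the branch. Otherwise $\|\nabla F(\gamma(\tau))\|\asymp\tau^j$ for an integer $j\geq1$. Since $\gamma'$ is bounded, integration gives $|F(\gamma(\tau))|\lesssim\tau^{j+1}$. Thus, on the branch,
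\[
F-\sigma/r\leq c_1\tau^{j+1}-c_2\tau^{2j-q}
\]
with $c_1,c_2>0$. If $j\leq q$, the right side is negative for small $\tau$. If $j\geq q+1$, it is at most $c_1\tau^{q+2}\leq c_1r^{1+2/\Delta_0}$. There are finitely many branches, $\log\beta\leq0$, and $\Delta_0\geq2$. We conclude that $\max\Phi_r\leq c\,r^{1+2/\Delta_0}$ for all small $r$.

It follows that
\[
F(z)\leq\sigma(z)/r+c'r^{1+2/\Delta_0}
\]
for all $\|z\|\leq R/2$ and all small $r$. For $z$ near $0$, choose $r=\sigma(z)^{\Delta_0/(2\Delta_0+2)}$, or let $r\to0$ if $\sigma(z)=0$. This gives $F(z)\lesssim\sigma(z)^{(\Delta_0+2)/(2\Delta_0+2)}$, as required.
\end{proof}

\begin{lemma}\label{rate}
Every run satisfies $\eps_t=O(t^{-1-2/\Delta})$ and $\sum_{i>t}\sqrt{\delta_i}=O(t^{-1/\Delta})$.
\end{lemma}

\begin{proof}
Lemma \ref{loj} applies to each $F_S$ with $w=(W,\omega)$, $\xi=x$, $\ell=2n^2+1$, $\ell'=2p$ and $d=2n$. For A1 and A3, take $D=|\det W|^2$ and $\kappa=\lambda/2$. For A2, take $D=1$ and note that the degree in $w$ is at most $4\leq2n$. In all cases, $\Delta_0=\Delta$.

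Fix a set $S$ that equals $S_t$ for infinitely many $t$. The accumulation points of the corresponding $z^t$ form a compact subset of $\{D>0\}$. By Lemma \ref{near} and $\delta_t\to0$, they are critical points of $F_S$ with value $g^*$. Cover them by finitely many neighborhoods from Lemma \ref{loj}. There are only finitely many sets $S$, so Lemma \ref{near} gives, for all large $t$,
\[
\eps_{t+1}\leq\eps_t\lesssim\delta_t+(\delta_t+\delta_{t+1})^{\frac{\Delta+2}{2\Delta+2}}
\lesssim(\eps_{t-1}-\eps_{t+1})^{\frac{\Delta+2}{2\Delta+2}} .
\]

We may assume that all $\eps_t$ are positive. With $a_i=\eps_{2i}$ and $\rho=\Delta/(\Delta+2)$, the last inequality reads $a_{i+1}^{1+\rho}\leq c(a_i-a_{i+1})$ for large $i$. If $a_{i+1}\geq a_i/2$, then
\[
a_{i+1}^{-\rho}-a_i^{-\rho}\geq\rho\,a_i^{-1-\rho}(a_i-a_{i+1})\geq\rho\,2^{-1-\rho}/c .
\]
Otherwise, $a_{i+1}^{-\rho}-a_i^{-\rho}\geq(2^\rho-1)a_0^{-\rho}$. So $a_i^{-\rho}$ grows at least linearly, and $\eps_t=O(t^{-1/\rho})=O(t^{-1-2/\Delta})$.

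By the Cauchy--Schwarz inequality, $\sum_{t<i\leq2t}\sqrt{\delta_i}\leq\sqrt{t\eps_t}=O(t^{-1/\Delta})$. Summing over $t,2t,4t,\dots$ gives the second claim.
\end{proof}

Theorem \ref{thm1} now follows from Lemma \ref{rate} and the bound $\|x^i-x^{i-1}\|_2\lesssim\sqrt{\delta_i}$ of Lemma \ref{descent}. \qed

\subsection{Proof of Theorem \ref{thm2}}

(a) Consider the inner iterates of iteration $t+1$. Since $\nabla_Wf(\tilde W^l,\tilde B^{l-1},x^t)=0$,
\begin{equation}\label{moment}
2(\tilde B^{l-1}-\tilde B^l)(X^t)^H=\nabla_Wf(\tilde W^l,\tilde B^l,x^t).
\end{equation}
For $l<\hat M$, the next step is a transform update, so the right side is $O(\sqrt{\delta_{t+1}})$ by Lemma \ref{descent}. For $l=\hat M$, it differs by $O(\|x^{t+1}-x^t\|_2)$ from $\nabla_Wf(W^{t+1},B^{t+1},x^{t+1})$, which is $O(\sqrt{\delta_{t+2}})$. Put $M^t=B^t(X^t)^H$. Summing over $l$ and accounting for the image update, we get
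\[
\|M^{t+1}-M^t\|_F\lesssim\sqrt{\delta_{t+1}}+\sqrt{\delta_{t+2}} .
\]
Lemma \ref{rate} now gives (a).

(b) We have $M^*=B(X^*)^H$ for any accumulation point $B$ of $\{B^t\}$. So \eqref{closed} and Proposition \ref{gap} apply to $\phi_*=\phi_{X^*,M^*}$ and give the form of $\mathcal W^*$.

The matrix $W^{t+1}$ minimizes $\phi_t=\phi_{X^t,M'}$, where $M'=\tilde B^{\hat M-1}(X^t)^H$. By Theorem \ref{thm1}, part (a) and \eqref{moment}, the pair $(X^t,M')$ is within $O(t^{-1/\Delta})$ of $(X^*,M^*)$. Hence the quadratic function $\phi_*-\phi_t$ has Lipschitz constant $O(t^{-1/\Delta})$ on bounded sets. Let $\bar W\in\mathcal W^*$ be nearest to $W^{t+1}$. Using $\phi_t(W^{t+1})\leq\phi_t(\bar W)$, we obtain
\begin{align*}
\|W^{t+1}-\bar W\|_F^2&\lesssim\phi_*(W^{t+1})-\phi_*(\bar W)\\
&\leq(\phi_*-\phi_t)(W^{t+1})-(\phi_*-\phi_t)(\bar W)\lesssim t^{-1/\Delta}\|W^{t+1}-\bar W\|_F .
\end{align*}
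This proves the distance bound. The remaining claims hold because $W^HW$ is constant on $\mathcal W^*$, and $\mathcal W^*$ is a single point when $M^*$ is nonsingular.

(c) Suppose the margins are eventually at least $\gamma>0$. In A1 and A2, all late codes have exactly $s$ nonzero entries, and a coding step that changes the support lowers $g$ by at least $\gamma^2$. In A3, such a step lowers $g$ by at least $\eta\gamma$. So the support is eventually constant. From then on, a coding step lowers $g$ by exactly $\|\tilde B^l-\tilde B^{l-1}\|_F^2$. Thus $\|B^t-B^{t-1}\|_F\leq\hat M\sqrt{\delta_t}$, and Lemma \ref{rate} applies. \qed

\subsection{Proof of Theorem \ref{thm3}}

Let $K=k^E$. We construct an instance whose objective has a valley that is flat to order $2K$, and then show that runs starting in this valley remain in it. We treat A1 and A2 together, and A3 at the end.

\subsubsection*{The instance}

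Let $W^\circ$ be the unitary $n\times n$ discrete Fourier matrix. It has no zero entry. By \eqref{fit}, we can place $J=n+Ek$ disjoint squares of side $\sqrt n+2$ in the image. Call the central patch of each square a \emph{gate}, and the other pixels of the square its \emph{frame}. Call a patch \emph{blank} if it meets no square. A patch that is neither a gate nor blank contains a frame pixel.

List the pairs $i<i'$ in $\{1,\dots,n\}$ as $(i_\mu,i'_\mu)$, $1\leq\mu\leq E$. Label the gates by the indices $1\leq i\leq n$ and by the pairs $(\mu,l)$ with $1\leq l\leq k$. For any image, let $z_i$ and $z_{\mu,l}$ be the products of $W^\circ$ with these patches. Consider complex parameters $r_i$ and $a_{\mu,l}$, $1\leq l\leq k$, subject to
\begin{equation}\label{links}
a_{\mu,k}=a_{\mu+1,1}\quad(\mu<E),\qquad a_{E,k}=0 .
\end{equation}
Set $a_{\mu,0}=1$, and let $\mathbf 1$ be the vector of ones. Prescribe the gates by
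\begin{equation}\label{gates}
z_i=\mathbf 1-(1+r_i)e_i,\qquad z_{\mu,l}=z_{i_\mu}+a_{\mu,l-1}e_{i'_\mu}-a_{\mu,l}e_{i_\mu}.
\end{equation}
Give the frame pixels fixed values, chosen below, and set all pixels outside the squares to zero. The resulting images form an affine space $x^\circ+\mathcal L$, where $x^\circ$ corresponds to zero parameters. The space $\mathcal L$ is supported on the gates and has complex dimension $n+E(k-1)$.

At $x^\circ$, the vector $z_i$ vanishes only in position $i$, and $z_{\mu,l}$ vanishes only in position $i_\mu$. For a patch that is neither a gate nor blank, each entry of $W^\circ P_jx^\circ$ is a nonconstant affine function of the frame values. Choose these values so that all such entries are nonzero.

Let $B^\circ=W^\circ X^\circ$, $S=\supp B^\circ$ and $s=|S|$. The complement of $S$ consists of one entry for each gate and all entries of the blank patches. The matrix $X^\circ$ has rank $n$, because $[z_1,\dots,z_n]=\mathbf 1\mathbf 1^T-I$ at $x^\circ$.

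Let $\mathcal Z$ be the space of images supported on the union of the blank patches. It is orthogonal to $\mathcal L$. Choose $A$ with orthonormal rows and kernel $\mathcal L\oplus\mathcal Z$. Then $m<p$, and $(W^\circ,B^\circ,x^\circ)$ is a global minimizer of $g$. Its value $g^\circ$ is $\lambda n/2$ for A1 and $0$ for A2.

At most $J(2\sqrt n+1)^2\leq4n^3k$ patches are not blank, so $s\leq4n^4k$. A pixel that lies in no blank patch is the top left corner of a patch that is not blank, so $m\leq4n^3k$. This proves part (a).

\subsubsection*{The objective near the minimizer}

Let $\tau(x)$ be the parameter $a_{1,1}$ of the orthogonal projection of $x$ onto $x^\circ+\mathcal L$. This is an affine function with $\tau(x^\circ)=0$. Let
\[
\mathcal O=\{(\Theta W^\circ,x^\circ):\Theta\text{ diagonal and unitary}\}.
\]
For A2, $W$ is restricted below to the unitary group, and gradients in $W$ are tangential.

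\begin{lemma}\label{valley}
In a neighborhood of $\mathcal O$, we have $f_S=g^\circ$ only on $\mathcal O$, and
\[
|\tau|^{2K}\lesssim f_S-g^\circ\lesssim\|\nabla f_S\|^2+|\tau|^{2K}.
\]
There is also a constant $\Lambda_0$ such that points with $f_S-g^\circ<\Lambda_0|\tau|^{2K}$ exist arbitrarily near $(W^\circ,x^\circ)$.
\end{lemma}

\begin{proof}
The function $f_S$ is invariant under the isometries $W\mapsto\Theta W$, so it suffices to work near $(W^\circ,x^\circ)$. Put $V=W(W^\circ)^H$, $u_{ii'}=V_{ii'}/V_{ii}$ and $u_\mu=u_{i_\mu i'_\mu}$. Define normalized gate residuals by
\[
h_i=\frac{(Vz_i)_i}{V_{ii}},\qquad h_{\mu,l}=\frac{(Vz_{\mu,l})_{i_\mu}}{V_{i_\mu i_\mu}}-h_{i_\mu}.
\]
For $x\in x^\circ+\mathcal L$, equation \eqref{gates} gives
\begin{equation}\label{resid}
h_i=\sum_{i'\neq i}u_{ii'}-r_i,\qquad h_{\mu,l}=u_\mu a_{\mu,l-1}-a_{\mu,l}.
\end{equation}

Let the vector $\zeta$ collect the component of $x-x^\circ$ in $\mathcal L^\perp$, the Hermitian matrix $VV^H-I$ (omitted for A2), and all the residuals except $h_{E,k}$. In $f_S$, the data term and the blank patches together are comparable to $\dist(x-x^\circ,\mathcal L)^2$. The gates contribute an amount comparable to the sum of the squared magnitudes of all the residuals. Also $Q(W)-n/2\asymp\|VV^H-I\|_F^2$. Hence
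\begin{equation}\label{comp}
f_S-g^\circ\asymp\|\zeta\|^2+|h_{E,k}|^2 .
\end{equation}

Let $\psi=(\arg V_{ii})_{i=1}^n$. We claim that $(\psi,\tau,\zeta)$ are smooth local coordinates. For A1, the number of real components is
\[
n+2+2\big(p-n-E(k-1)\big)+n^2+2(n+Ek-1)=2n^2+2p ,
\]
which is the dimension of the space of pairs $(W,x)$. For A2, both numbers are smaller by $n^2$.

It remains to check that the differential at $(W^\circ,x^\circ)$ is injective. Suppose $d\psi$, $d\tau$ and $d\zeta$ vanish on a tangent vector. Then $dx\in\mathcal L$, and $dV$ is skew-Hermitian with zero diagonal. By \eqref{resid} and $a_{E,k}=0$, we have $da_{\mu,l}=0$ for $l\geq2$, and $du_\mu=da_{\mu,1}$. By \eqref{links} and $d\tau=0$, all $da_{\mu,1}$ vanish. So $dV$ vanishes above the diagonal, and hence $dV=0$. Finally, $dh_i=0$ gives $dr_i=0$, so $dx=0$. This proves the claim.

On the set $\zeta=0$, equations \eqref{links} and \eqref{resid} give
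\[
u_1=\tau,\qquad u_{\mu+1}=u_\mu^k,\qquad h_{E,k}=u_E^k=\tau^K .
\]
Thus $h_{E,k}=\tau^K+O(\|\zeta\|)$ in general, and \eqref{comp} becomes
\begin{equation}\label{normal}
f_S-g^\circ\asymp\|\zeta\|^2+|\tau|^{2K}.
\end{equation}
The points with $\tau=0$ and $\zeta=0$ are the points of $\mathcal O$, parametrized by $\psi$. So \eqref{normal} gives all the assertions except the upper bound involving the gradient.

For that bound, \eqref{normal} at $\tau=0$ shows that the Hessian of $f_S$ in $\zeta$ is positive definite at the origin. So $f_S$ is uniformly strongly convex in $\zeta$ on a small coordinate box. It follows that $f_S(\psi,\tau,\zeta)-f_S(\psi,\tau,0)\lesssim\|\nabla_\zeta f_S\|^2\lesssim\|\nabla f_S\|^2$. Since $f_S(\psi,\tau,0)-g^\circ\lesssim|\tau|^{2K}$, the proof is complete.
\end{proof}

\subsubsection*{The iterates}

\begin{lemma}\label{trap}
Let $\mathcal N$ be a closed neighborhood of sufficiently small radius of the set $\mathcal O'$ of triples $(\Theta W^\circ,\Theta B^\circ,x^\circ)$, with $\Theta$ diagonal and unitary. If a run starts in $\mathcal N$ and $g^0-g^\circ$ is small enough, then all its inner and outer iterates lie in $\mathcal N$. Moreover, $S_t=S$, $\omega_t=0$, $g^*=g^\circ$ and $x^t\to x^\circ$.
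\end{lemma}

\begin{proof}
At feasible points of $\mathcal N$, we have $\|x\|_2<C$, and $\supp B=S$ because $|S|=s$. Therefore $g=f_S+\|B-\Pi_S(WX)\|_F^2$ there. By Lemma \ref{valley}, the global minimizers in $\mathcal N$ are exactly the points of $\mathcal O'$.

Suppose the first assertion fails. Then there is a sequence of points of $\mathcal N$ with $g\to g^\circ$, each of which is moved out of $\mathcal N$ by a single block update. Pass to a subsequence along which the block is fixed and the points before and after the update converge. The two limits are global minimizers that agree in two blocks. The first lies in $\mathcal O'$, and the second does not. Both satisfy $WX=B$. At a point of $\mathcal O'$, however, $W$ is invertible and $X$ has rank $n$. So any two blocks determine the third through this equation, a contradiction.

By Lemma \ref{near}, the accumulation points of $\{(W^t,0,x^t)\}$ are critical points of $F_S$ with value $g^*$. By (F1) and invariance under $\Theta$, this value is $g^\circ$ if $\mathcal N$ is small. So all accumulation points of the run lie in $\mathcal O'$, and $x^t\to x^\circ$.
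\end{proof}

Write $\tau_t=\tau(x^t)$ for such a run. Lemmas \ref{near} and \ref{valley} give
\[
\eps_{t+1}\leq\eps_t\leq c\big(\eps_{t-1}-\eps_{t+1}+|\tau_t|^{2K}\big).
\]
With $\kappa=c/(1+c)<1$, this implies
\begin{equation}\label{contract}
\eps_{t+1}\leq\kappa\big(\eps_{t-1}+|\tau_t|^{2K}\big),\qquad t\geq1 .
\end{equation}
Since $\tau$ is affine, Lemma \ref{descent} and the Cauchy--Schwarz inequality give
\begin{equation}\label{move}
|\tau_{t'}-\tau_t|\leq c'\sqrt{(t'-t)\,\eps_t},\qquad t'>t\geq0 .
\end{equation}
The constants are the same for all such runs with $g^0\leq g^\circ+1$.

Choose $\Lambda\geq2\Lambda_0$ with $\kappa(\Lambda+1)<\Lambda$. Then choose $\vartheta\in(0,\frac12)$ with
\[
\kappa(\Lambda+1)\leq\Lambda(1-\vartheta)^{4K},\qquad (1-\vartheta)^{2K}\geq\tfrac12 .
\]
Consider the pairs $(W^0,x^0)$ sufficiently near $(W^\circ,x^\circ)$ that satisfy $f_S-g^\circ<\Lambda_0|\tau|^{2K}$. They form a nonempty open set. For these pairs, thresholding gives $B^0=\Pi_S(W^0X^0)$. So Lemma \ref{trap} applies, and $\eps_0<\Lambda_0|\tau_0|^{2K}$. We shrink the neighborhood so that also
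\[
c'\eps_0^{(K-1)/(2K)}\Lambda^{1/(2K)}\leq\vartheta .
\]

\begin{lemma}\label{stay}
For these initializations and all $t\geq0$, we have $\eps_t\leq\Lambda|\tau_t|^{2K}$ and $|\tau_{t+1}|\geq(1-\vartheta)|\tau_t|>0$.
\end{lemma}

\begin{proof}
Note that $\tau_0\neq0$. The first inequality at time $t$ implies the second, because \eqref{move} gives
\[
|\tau_{t+1}-\tau_t|\leq c'\eps_0^{(K-1)/(2K)}\eps_t^{1/(2K)}\leq\vartheta|\tau_t| .
\]
The first inequality holds at $t=0$. It holds at $t=1$ since $\eps_1\leq\Lambda_0|\tau_0|^{2K}\leq2\Lambda_0|\tau_1|^{2K}$. If it holds up to time $t\geq1$, then \eqref{contract} gives
\[
\eps_{t+1}\leq\kappa\big(\Lambda|\tau_{t-1}|^{2K}+|\tau_t|^{2K}\big)
\leq\frac{\kappa(\Lambda+1)}{(1-\vartheta)^{4K}}|\tau_{t+1}|^{2K}\leq\Lambda|\tau_{t+1}|^{2K}. \qedhere
\]
\end{proof}

We now prove part (b). Since $\tau_t\to0$, for every large $T$ there is a last index $t<T$ with $|\tau_t|\geq2|\tau_T|$. By Lemma \ref{stay}, $|\tau_t|\leq2|\tau_{t+1}|\leq4|\tau_T|$. Then \eqref{move} gives
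\[
|\tau_T|\leq|\tau_T-\tau_t|\leq c'\sqrt{T\Lambda}\,(4|\tau_T|)^K .
\]
So $|\tau_T|\gtrsim T^{-1/(2K-2)}=T^{-1/\Delta'}$. Finally, $\|x^T-x^\circ\|_2\gtrsim|\tau_T|$, and Lemma \ref{valley} gives
\[
\eps_T\geq f_S(W^T,x^T)-g^\circ\gtrsim|\tau_T|^{2K}\gtrsim T^{-1-2/\Delta'},
\]
where the superscript $T$ is the iteration index.

For A3, shrink $\mathcal N$ so that the entries of $WX$ have magnitude above $\eta$ on $S$ and below $\eta$ off $S$. On $\mathcal N$, the block updates of A3 then coincide with those of A1, and the objective values along a run differ by the constant $\eta^2s$. The same conclusions follow. \qed

\end{document}
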